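# WHEN IDENTIFIABLE CAUSAL STRUCTURE CAN BE COMPUTED: AN ALGORITHM AND LOWER BOUNDS FOR PARTIALLY OBSERVED LINEAR NON-GAUSSIAN ACYCLIC MODELS

Claude

*Autonomous unpublished manuscript*

Jin et al. (2024) identify a partially observed linear non-Gaussian acyclic model (PO-LiNGAM) whose latent variables form atomic units with enough pure children. Their search takes exponential time. We study when this cost can be avoided.

For units of bounded size in graphs of bounded depth, $|U|+1$ pure children per unit $U$ give polynomial time and sample complexity. Under the learning with errors (LWE) assumption, this fails for large units, even with an abundance of pure children. It also fails with one pure child fewer, where no efficient method can even tell the sign of the confounding bias between a measured treatment and a measured outcome. The hard models are identifiable, have random and strong edge coefficients, and can be learned from polynomially many samples given unlimited time.

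## CONTENTS

A Related work
B When identifiability yields an efficient algorithm
C Details of the estimation algorithm
D Illustration of the hard models
E Computational complexity and scope
F Proofs
G Notations and terms

## A Related work

Three questions can be asked about a class of causal models: a) whether the distribution determines the graph, b) whether a moderate sample determines it, and c) whether it can be found in moderate time. Work on latent structure has concentrated on the first. The closest results fall into five groups.

1.) (Pure children) Rank and independence constraints: Silva et al. (2006) and Xie et al. (2020) locate latent variables through their pure children. Jin et al. (2024) allow latent variables anywhere in the graph and overlapping units, using in essence $2|U|$ pure children per unit. Huang et al. (2022) and Dong et al. (2024) use $|U|+1$ pure children together with further neighbors, and recover an equivalence class. Li & Liu (2025) obtain polynomial time when individual latent variables have their own pure children.

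2.) (No pure children) Identification from the mixing matrix: Adams et al. (2021) give necessary and sufficient conditions for identifiability, and Jin et al. point out that this result lacks a practical estimator. Dai et al. (2026) characterize distributional equivalence and give a learning algorithm. Theorem 3 shows that, under LWE, no polynomial-time estimator covers the class of Adams et al. Its proof uses the exchange of a confounder with a noise term described by Hoyer et al. (2008).

3.) (Algorithms) Tensor decomposition: Our Phase I is the method of Goyal et al. (2014) and Bhaskara et al. (2014). We prove that pure children supply the conditioning it needs.

4.) (Worst case) Hardness of structure learning: Chickering et al. (2004) prove NP-hardness for Bayesian networks, and Hardt & Moitra (2013) prove conditional hardness for robust subspace recovery. Worst-case results do not exclude an algorithm that succeeds for generic coefficients, which is all that causal discovery asks for.

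5.) (Average case) Lattice-based hardness: Reductions to statistical problems appear in Bruna et al. (2021), Gupte et al. (2024) and Bogdanov et al. (2025). Diakonikolas et al. (2025) use lattice-valued residuals in a statistical query lower bound for regression. Section D.1 starts from such residuals and makes them generic. Lemma 3 replaces a uniform matrix by a lossy one, a technique of Goldwasser et al. (2010).

## B When identifiability yields an efficient algorithm

### B.1 Setting

The variables $\mathbf V$ satisfy $\mathbf V=B\mathbf V+e$. The noise terms are independent and centered, and $B_{vu}\neq0$ exactly when $u\to v$ is an edge of a directed acyclic graph. Only a subset $\mathbf X$ of $n$ variables is measured.

Put $M=(I-B)^{-1}$. The *mixing matrix* $A$ consists of the measured rows of $M$, and $A_v$ is its column for $v$. Let $\operatorname{supp}(v)$ be the set of measured variables that equal $v$ or descend from it. The *depth* is the length of the longest directed path.

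**Definition 1 (Atomic unit).** The graph carries a family of sets called *units*, unknown to the learner. Each measured variable is a unit. Every other unit is a set of latent variables that have the same parents. Units may overlap. A *pure child* of $U$ is a variable, measured or latent, whose parent set is exactly $U$.

**Condition P($k$).**

a.) Every latent variable lies in a unit, every unit has at most $k$ members, and every parent set is a union of units.

b.) Every latent unit $U$ has at least $|U|+1$ pure children.

c.) For every edge $u\to v$, $\operatorname{supp}(u)\ne\operatorname{supp}(v)$.

Part c.) is automatic when $u$ is measured. For latent $u$ it holds if a unit containing $u$ has two measured pure children. It takes the place of the two measured surrogate sets of Jin et al.

**Definition 2 (Generic coefficients).** A law for the edge coefficients is *$a$-generic* if they are independent, have densities at most $n^a$, and have magnitudes at most $n^a$.

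This is a quantitative form of "almost all coefficients". The main example draws every coefficient from
$$\nu=\text{the uniform law on }[-2,-\tfrac12]\cup[\tfrac12,2],$$
as in the simulations of Jin et al.

In the lower bounds $e_v=\sigma_v\varepsilon_v$. The scales $\sigma_v$ are drawn once, independently and uniformly from $[1,2]$. The $\varepsilon_v$ have a common non-Gaussian law $\mu$ that is standardized, can be sampled efficiently, has all moments, and satisfies
$$\mathrm{TV}(\varepsilon,\varepsilon+h)=O(|h|^{1/2}).$$
Here TV is total variation distance. Any such $\mu$ will do, including the standardized uniform, Laplace and squared exponential laws.

A learner is *efficient* if it is a classical randomized algorithm using $n^{O(1)}$ samples and time. As usual, real numbers stand for approximations with polynomially many bits.

**Assumption (LWE).** Fix any constant $a\ge5$ and let $q$ be the least prime above $\kappa^a$. Let $t\le\kappa^2$, let $Q\in\mathbb Z_q^{\kappa\times t}$ and $b\in\mathbb Z_q^\kappa$ be uniform, and let $\eta$ have $t$ independent rounded $N(0,\kappa^2)$ entries. No polynomial-time algorithm distinguishes $(Q,\ b^\top Q+\eta^\top \bmod q)$ from $(Q,\text{uniform})$ with non-negligible advantage.

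This standard assumption is supported by reductions from worst-case lattice problems (Regev, 2009; Brakerski et al., 2013).

### B.2 Theoretical results

**Theorem 1 (Bounded units).** *Fix $k,\ell,a$ and $r\ge5$. Suppose the graph satisfies Condition P($k$) and has depth at most $\ell$, and the coefficients are $a$-generic. Suppose each noise term has $2r$-th moment at most $n^a$ and $r$-th cumulant at least $n^{-a}$ in magnitude. Then, with probability $1-o(1)$, an efficient learner returns the whole graph up to the names of the latent variables, and all total effects among measured variables within $1/n$.*

By Marcinkiewicz's theorem, every non-Gaussian law with all moments has a nonzero cumulant of some order $r\ge5$. So Theorem 1 covers the noise used in the lower bounds.

**Theorem 2 (Large units).** *Let $k\to\infty$ and $k^4\le N\le k^{O(1)}$. There is a random model of depth two, with one latent unit of size $k$ and $n=N+2$ measured variables including $T$ and $Y$, with these properties.*

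*(i) With probability $1-o(1)$ the unit has at least $N/(8k)$ pure children, all measured leaves. Every edge coefficient has magnitude in $[1/2,5k]$. The law of the model is a mixture of 2-generic laws.*

*(ii) An estimator with $n^{O(1)}$ samples and unlimited time recovers the graph with probability $1-o(1)$.*

*(iii) The edge $T\to Y$ is present with probability $1/2$. Under LWE, every efficient learner decides whether it is present with success probability at most $1/2+o(1)$.*

These models meet the identifiability condition of Jin et al. with far more pure children than it requires.

**Theorem 3 (One pure child fewer).** *There is a random model of depth three, with $k+1$ latent variables and $n=(2+o(1))k$ measured variables including $T$ and $Y$, with these properties.*

*(i) Every latent variable has exactly one pure child, and the identifiability conditions of Adams et al. hold. One coefficient equals 1, which fixes the scale of a latent variable. All others are independent draws from $\nu$.*

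*(ii) An estimator with $n^{O(1)}$ samples and unlimited time recovers the graph, and the total effect $\tau$ of $T$ on $Y$ within $1/n$, with probability $1-o(1)$.*

*(iii) Under LWE, every efficient learner is wrong about more than $k/500$ possible edges between measured variables, with probability $1-o(1)$.*

*(iv) Under LWE, every efficient estimate $\hat\tau$ satisfies $\Pr(|\hat\tau-\tau|\le1/5)\le1/2+o(1)$. The same bound holds for guessing whether the regression of $Y$ on $T$ overstates or understates $\tau$.*

**Remark 1.** The lower bounds persist if the learner is also given an approximate mixing matrix, with columns in random order and any prescribed inverse-polynomial accuracy. Better algorithms for overcomplete independent component analysis therefore cannot remove them.

Call a class of graphs *tractable* if, for every $a$, some efficient learner recovers each graph in it with probability at least $2/3$, under every $a$-generic law and all noise scales in $[1,2]$, for large $n$.

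**Corollary 1.** *Assume LWE, and fix $\mu$ and a depth bound $\ell\ge2$. Condition P($k$) defines a tractable class for every fixed $k$. The class becomes intractable if $|U|+1$ is replaced by $|U|$, already for $k=1$. For every $0<\epsilon\le1/4$ it also becomes intractable if $k=n^\epsilon$, even when each latent unit must have $n^{1-\epsilon}/9$ pure children.*

## C Details of the estimation algorithm

We describe the algorithm for exact input. Section F.3 shows that every test for zero can be replaced by a threshold. For a set $S$ of variables, $M_S$, $B_S$ and $I_S$ denote the rows indexed by $S$.

### C.1 Phase I

The $r$-th cumulant tensor of $\mathbf X$ is
$$\sum_v \operatorname{cum}_r(e_v)\,(A_v\otimes A_v)\otimes(A_v\otimes A_v)\otimes A_v^{\otimes(r-4)}.$$
Decompose it as a three-way tensor. This gives the number of variables and the columns of $A$ up to order and scale.

### C.2 Phase II

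Assign to each measured $x$ the column of smallest support among those that are nonzero in row $x$, and scale that entry to 1. The remaining columns belong to latent variables. Scale them to unit length. The measured rows of $M$ are now known.

### C.3 Phase III

Process the latent variables $u$ in order of increasing $|\operatorname{supp}(u)|$.

1. Call a proper descendant $v$ of $u$ a *candidate* if no proper ancestor of $v$ is a proper descendant of $u$.
2. Find a smallest set $S$ of candidates for which the rows of $M_S-I_S$ are linearly dependent.
3. Among the variables whose column in $M_S-I_S$ is nonzero, let $U$ be the $|S|-1$ with the smallest $|\operatorname{supp}(\cdot)|$.
4. Read the row of $u$ from $M_U=(M_{S,U})^{+}(M_S-I_S)$, where $+$ denotes the pseudoinverse.

Return $B=I-M^{-1}$.

## D Illustration of the hard models

Both constructions let a measured variable $T$ cause a latent vector $L$. Replacing $L$ by $L+bT$ gives a second description of the same distribution, in which different children are pure. The learner must find the right shift $b$, and we hide a secret in it. Below, each equation has its own noise term $e$.

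### D.1 The model for Theorem 2

Let $T$ be a root, and let
$$L_j=\beta_jT+e\quad(j\le k),\qquad X_i=c_i\cdot L+d_iT+e\quad(i\le N),\qquad Y=c_0\cdot L+\chi hT+e.$$
The $\beta_j$, the entries of $c_0$ and $h$ are independent draws from $\nu$, and $\chi$ is a fair bit. Write
$$\beta=\xi+\tfrac52s,$$
where $s$ is uniform on $\{0,1\}^k$ and $\xi$ is independent and uniform on $[-2,-\frac12]^k$.

For each $i$, draw $x_i\in[2,3)^k$, $\alpha_i\in[1,\frac32]$ and $g_i\in\{0,\dots,3k\}$ independently and uniformly. Set
$$D_i=g_i-\lfloor x_i\cdot s\rfloor,\qquad c_i=\tfrac25\alpha_ix_i,\qquad d_i=\alpha_iD_i. \tag{1}$$
Finally, add to every nonzero coefficient in (1) an independent uniform perturbation from $[-\rho,\rho]$, where $\rho=1/(k^2N)$. The child $X_i$ is pure exactly when $D_i=0$.

### D.2 The model for Theorem 3

Let $m=\lfloor k/(500\log_2k)\rfloor$ and let $s$ be uniform on $\{0,1\}^k$. The latent variables are a confounder $H$ and mediators $L_1,\dots,L_k$:
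$$H=e_H,\qquad T=H+e_T,\qquad L_j=\beta_jT+e,$$
$$P_{jb}=p_{jb}L_j+\mathbf 1[b\ne s_j]\,d_jT+e\qquad(j\le k,\ b\in\{0,1\}),$$
$$Z_i=c_i\cdot L+e\quad(1\le i\le m),\qquad Y=c_0\cdot L+hH+e.$$
All of $\beta_j,p_{jb},d_j,c_{ij},h$ are independent draws from $\nu$. The bit $s_j$ says which of the two indicators of $L_j$ is pure. The total effect of $T$ on $Y$ is $\tau=c_0\cdot\beta$.

## E Computational complexity and scope

Distinct units have disjoint sets of pure children. If there are $n_L$ latent variables, Condition P($k$) thus gives $(1+1/k)n_L\le n_L+n$, so $n_L\le kn$. Phase I takes $(kn)^{O(r)}$ operations, and Phase III examines $(kn)^{O(k)}$ sets. The depth bound is used only to control errors. With exact cumulants the algorithm is correct at any depth, for almost all coefficients.

The results have the following limits.

- The exponents in the sample sizes are large and have not been optimized.
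- Theorem 1 excludes edges inside a unit, which Jin et al. leave unidentified.
- Unit sizes that are unbounded but $n^{o(1)}$ remain open.
- The lower bounds use designed graphs and inverse-polynomial accuracy. They do not cover exact arithmetic on population quantities.

## F Proofs

We use three published results.

**Fact 1 (Bhaskara et al., 2014, Theorem 2.3).** Consider a tensor $\sum_i u_i\otimes v_i\otimes w_i$ with factors of polynomially bounded norm. Suppose the matrices $(u_i)$ and $(v_i)$ have polynomial condition numbers, and the directions of the $w_i$ are separated by an inverse polynomial. Given the tensor to a sufficient inverse-polynomial accuracy, a polynomial-time algorithm returns each term to any prescribed inverse-polynomial accuracy, with high probability.

**Fact 2 (Adams et al., 2021).** A *bottleneck* from $J$ to $\mathbf X$ is a set meeting every directed path from $J$ to $\mathbf X$, including paths of length zero. Suppose that for every $v$ the set of children $\mathrm{Ch}(v)$ is the unique smallest bottleneck from $\mathrm{Ch}(v)$ to $\mathbf X$. Suppose also that no latent $u$ has $\mathrm{Ch}(u)\subseteq\mathrm{Ch}(v)\cup\{v\}$ for some $v\neq u$. Then, for non-Gaussian noise and almost all coefficients, the model is identified as the sparsest faithful model of the distribution, up to naming and scaling of latent variables.

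**Fact 3 (Vershynin, 2018, Theorem 8.3.23).** For $N$ independent identically distributed points and a class of sets of VC dimension $d$, the expected largest difference between frequency and probability is $O(\sqrt{d/N})$.

Sections F.1–F.3 assume the hypotheses of Theorem 1. A quantity is *moderate* if its magnitude lies between $n^{-O(1)}$ and $n^{O(1)}$, with constants depending only on $k,\ell,a,r$.

### F.1 Generic coefficients are quantitatively faithful

**Lemma 1.** *With probability at least $1-1/n$, every entry of $M$ and every minor of $B$ of order at most $k+1$ is either identically zero in the coefficients or moderate.*

*Proof.* Each such quantity is a multilinear polynomial of bounded degree whose nonzero coefficients are $\pm1$. This gives the upper bounds.

For such a polynomial $f\neq0$ of degree $d$, and $0<\epsilon<1$, we claim $\Pr(|f|<\epsilon^d)\le2d\epsilon n^a$. This is clear for $d=0$. Otherwise choose a variable $x$ in a monomial of top degree and write $f=xf_1+f_2$, where $f_1,f_2$ do not involve $x$. Then $f_1$ has degree $d-1$. Given the other variables, if $|f_1|\ge\epsilon^{d-1}$ then $|f|<\epsilon^d$ has probability at most $2\epsilon n^a$. The claim follows by induction.

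There are $n^{O(1)}$ polynomials, so a union bound finishes the proof. □

We work on this event from now on.

### F.2 Pure children make the cumulant tensor well conditioned

**Lemma 2.** *The matrix with columns $A_v\otimes A_v$ has full column rank and a moderate least singular value.*

*Proof.* For $\lambda\in\mathbb R^{\mathbf V}$ put $K=M\operatorname{diag}(\lambda)M^\top$. Let $\epsilon$ be the largest magnitude of an entry of $K_{\mathbf X,\mathbf X}=\sum_v\lambda_vA_vA_v^\top$. Call a quantity *small* if it is at most $n^{O(1)}\epsilon$ in magnitude. We must show that $\lambda$ is small.

Let $O_i$ consist of $\mathbf X$ and the latent variables from which every directed path has length at most $i$. Then $O_0=\mathbf X$ and $O_\ell=\mathbf V$. Suppose $K$ is small on $O_i\times O_i$.

Take a latent $u\in O_{i+1}$, a unit $U\ni u$, and a set $S$ of $|U|+1$ pure children of $U$. Then $S\subseteq O_i$. With $C=B_{S,U}$ we have $M_S=CM_U+I_S$ and $M_{U,S}=0$. Hence
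$$K_{S,S}=CK_{U,U}C^\top+\operatorname{diag}(\lambda_S).$$
The vector $\omega$ of signed maximal minors of $C$ has moderate entries and satisfies $\omega^\top C=0$. So $\omega^\top K_{S,S}=(\omega_v\lambda_v)_{v\in S}$, and $\lambda_S$ is small.

For every variable $v$,
$$K_{S,v}=CK_{U,v}+\operatorname{diag}(\lambda_S)M_{v,S}^\top,$$
and $C$ has a left inverse of norm $n^{O(1)}$. Taking $v\in O_i$, for each $u$, shows that $K$ is small on $O_{i+1}\times O_i$. By symmetry $K_{S,v}$ is then small for $v\in O_{i+1}$. The same identity now shows that $K$ is small on $O_{i+1}\times O_{i+1}$.

After $\ell$ rounds all of $K$ is small, and so is $\operatorname{diag}(\lambda)=(I-B)K(I-B)^\top$. □

### F.3 Proof of Theorem 1

*Proof.* (i) *Phase I.* By Chebyshev's inequality, polynomially many samples estimate the cumulant tensor to any inverse-polynomial accuracy.

By Lemma 2, the columns of $A$ have moderate norms and moderate angles between their directions. The matrix with columns $A_v^{\otimes(r-2)}$ also has a moderate least singular value. Indeed, its Gram matrix is the entrywise product of the Gram matrix in Lemma 2 and a positive semidefinite matrix with moderate diagonal.

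The $n^2\times n^{r-2}$ flattening of the tensor therefore has exactly $|\mathbf V|$ nonzero singular values, all moderate. This determines $|\mathbf V|$, and Fact 1 gives the columns.

(ii) *Phase II.* By Lemma 1 the support of $A_v$ is $\operatorname{supp}(v)$. By part c.) of the condition, supports shrink strictly along edges. So each measured variable receives its own column. Normalizing the other columns amounts to rescaling the latent variables by moderate factors, which preserves the conclusion of Lemma 1.

(iii) *Phase III.* When $u$ is processed, the rows of all its proper descendants are known. The known rows reveal which variables these are and which ancestors they have. So the candidates can be listed, and each is a child of $u$.

Members of a unit have the same parents, so none descends from another. Hence every pure child of a unit containing $u$ is a candidate. Since $M_S-I_S=B_SM$, any $|U|+1$ pure children of such a unit $U$ give dependent rows. The smallest dependent set $S$ therefore exists and has at most $k+1$ members.

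By Lemma 1, at most $k+1$ rows of $B$ are independent exactly when their variables can be matched to distinct parents. Hall's theorem and the minimality of $S$ give $|\mathrm{Pa}(S)|\le|S|-1$, where $\mathrm{Pa}(S)$ is the union of the parent sets. For $v\in S$, the set $\mathrm{Pa}(v)$ contains a unit $U_v\ni u$, so
$$|S|\le|U_v|+1\le|\mathrm{Pa}(v)|+1\le|\mathrm{Pa}(S)|+1\le|S|.$$
Thus $U=\mathrm{Pa}(S)$ is a unit containing $u$, and $S$ consists of its pure children.

Now $M_S-I_S=CM_U$, where $C=B_{S,U}$ has full column rank. The nonzero columns are those of $U$ and its ancestors. A proper ancestor of one member of $U$ is an ancestor of all members, so it has a larger support than each. Step 3 therefore finds $U$. Since $M_{U,U}=I$, we have $C=M_{S,U}$, and step 4 is correct.

(iv) *Errors.* Every quantity tested for zero is an entry of $M$ or $B$, or the least singular value of some $B_SM$ with $|S|\le k+1$. Each is zero or moderate. A row of $M$ is computed from rows of its children, and this multiplies the error by $n^{O(1)}$. At most $\ell$ such steps are nested. An inverse-polynomial initial accuracy thus makes every thresholded test correct and gives the total effects within $1/n$. □

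### F.4 Two lemmas for the lower bounds

Consider the following experiment. Let $t\to\infty$, $N\le t^{O(1)}$ and $t^{-O(1)}\le\gamma<1/20$.

- $R$ is efficiently samplable auxiliary data. It includes numbers $\delta_1,\dots,\delta_t$ with $1/4\le|\delta_j|\le4$, and a number $h_*$ with $|h_*|\le2$.
- $s\in\{0,1\}^t$, $F\in[0,1)^{N\times t}$ and $u\in[-\gamma,\gamma]^N$ are uniform, and independent of each other and of $R$.
- $w=(Fs+u)\bmod1$.
- $\Lambda$ is an efficiently computable function of $(R,F,w,s)$ with at most $2^{t/4}$ values.

The *view* is $(R,F,w,\Lambda)$.

**Lemma 3.** *Under LWE, the following hold for every polynomial-time algorithm.*

*(a) Given the view, it outputs a point within Hamming distance $t/20$ of $s$ with probability $o(1)$.*

*(b) Let $c\sim\nu^t$ and a uniform $u_0\in[-\gamma,\gamma]$ be drawn independently of everything else, and put $\zeta=\sum_jc_j\delta_js_j+u_0$. Given the view and $c$, the algorithm distinguishes $\zeta$ from $\zeta+h_*$ with advantage $o(1)$.*

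*Proof.* (i) *Passing to a lossy matrix.* Let $\kappa=\lceil\sqrt t\rceil$. Choose the exponent in the LWE assumption so large that $Nt\kappa^2/(\gamma q)\to0$. Write $F=(G+\Theta)/q$, where $G$ has uniform entries in $\{0,\dots,q-1\}$ and $\Theta$ has uniform entries in $[0,1)$.

Replace $G$ by $WQ+E\bmod q$. Here $W\in\mathbb Z_q^{N\times\kappa}$ and $Q\in\mathbb Z_q^{\kappa\times t}$ are uniform, and $E$ consists of LWE errors. Given $G$, the whole experiment, including the check for success, runs in polynomial time. Replacing one row at a time therefore changes the success probability negligibly.

Now
$$Fs\equiv \frac{WQs}{q}+\frac{(E+\Theta)s}{q}\pmod 1 .$$
With probability $1-o(1)$ all entries of $E$ are at most $\kappa^2$ in magnitude. Deleting the last term from $w$ then amounts to shifting each coordinate of $u$ by at most $t(\kappa^2+1)/q$. This costs at most $Nt(\kappa^2+1)/(2\gamma q)=o(1)$ in total variation. We prove (a) and (b) in the resulting experiment, with no limit on computation.

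(ii) *Counting.* Condition on $(R,W,Q,E,\Theta,u)$, which is independent of $s$. The view then depends on $s$ only through $(Qs\bmod q,\Lambda)$. This pair has at most $q^\kappa2^{t/4}\le2^{t/3}$ values for large $t$. It divides the cube into cells, and $s$ is uniform on its cell.

The cell of $s$ has fewer than $2^{t/2}$ points with probability at most $2^{-t/6}$. A Hamming ball of radius $t/20$ has at most $2^{0.3t}$ points. In a cell with at least $2^{t/2}$ points, every such ball has conditional probability at most $2^{-t/5}$. This proves (a).

(iii) *Invariance under a shift.* Fix a cell with at least $2^{t/2}$ points. Let $f_c$ be the density of $\zeta$ given the cell and $c$. Let $s,s'$ be independent uniform points of the cell, and let $\varphi$ be the characteristic function of $\nu$. Plancherel's identity gives
$$\mathbb E_c\|f_c-f_c(\cdot-h_*)\|_2^2=\frac1{2\pi}\int|1-e^{i\theta h_*}|^2\Big(\frac{\sin\gamma\theta}{\gamma\theta}\Big)^2\,\mathbb E_{s,s'}\prod_j\varphi\big(\theta\delta_j(s_j-s'_j)\big)\,d\theta .$$
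Since $\nu$ has a density and bounded support, $|\varphi(x)|\le\exp(-\Omega(\min(x^2,1)))$. The points $s,s'$ differ in more than $t/20$ places except with probability $2^{-t/5}$. So the inner expectation has magnitude at most
$$\exp(-\Omega(t\min(\theta^2,1)))+2^{-t/5}.$$

Also $|1-e^{i\theta h_*}|^2\le4\min(\theta^2,1)$, and the squared sine factor is at most 1 and integrates to $\pi/\gamma$. The integral is therefore
$$O(t^{-3/2})+e^{-\Omega(t)}/\gamma=O(t^{-3/2}).$$
Both densities are supported in an interval of length $O(t)$. By Cauchy–Schwarz their expected $L^1$ distance is $O(t^{-1/4})$. This proves (b). □

**Lemma 4.** *In either model of Section D, add to the equation of each measured leaf a multiple of $T$ with coefficient at most $2\gamma$ in magnitude. The law of $n_s$ samples changes by $O(n_sn\sqrt\gamma)$ in total variation.*

*Proof.* Condition on all variables that are not leaves. Each leaf noise is then shifted by at most $2\gamma|T|$, which costs $O(\sqrt{\gamma|T|})$. Sum over leaves and samples and take expectations. □

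For a learner that uses $n_s$ samples, we always take $\gamma=(n_sn)^{-4}$.

### F.5 Proof of Theorem 2

*Proof.* **Part (i).** We have $\lfloor x_i\cdot s\rfloor\in\{0,\dots,3k\}$. So the $X_i$ are pure independently, each with probability $1/(3k+1)$, and the count follows from Chebyshev's inequality. The bounds on the coefficients follow from (1). Given $s$, $\chi$ and all $(x_i,\alpha_i,g_i)$, the graph is fixed, and the coefficients are independent with densities at most $1/(2\rho)\le n^2$.

**Removing the perturbation.** We show that the final perturbation changes the law of the model by only $o(1)$ in total variation. Fix $s\neq0$ and one row. The triple $(D,x,\alpha)$ is uniform on
$$\Omega=\{D\in\mathbb Z,\ x\in[2,3)^k,\ \alpha\in[1,\tfrac32]:\ 0\le D+\lfloor x\cdot s\rfloor\le3k\}.$$
Fix perturbations $\Delta$ of $c$ and $\Delta_0$ of $d$. The perturbed coefficients are $\frac25\alpha'x'$ and $\alpha'D$, where
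$$\alpha'=\alpha+\Delta_0/D\quad(\alpha'=\alpha\text{ if }D=0),\qquad x'=(\alpha x+\tfrac52\Delta)/\alpha' .$$

The map $(D,x,\alpha)\mapsto(D,x',\alpha')$ is injective. It moves each coordinate by $O(\rho)$ and has Jacobian $(\alpha/\alpha')^k=1+O(k\rho)$. A point can leave $\Omega$ only if $\alpha$ or a coordinate of $x$ is within $O(\rho)$ of an endpoint, or $x\cdot s$ is within $O(k\rho)$ of an integer. This has probability $O(k\rho)$.

The law of one row thus changes by $O(k\rho)$, and that of all rows by $O(Nk\rho)=O(1/k)$. We may therefore use the unperturbed coefficients (1) for the rest of the proof.

**Part (ii).** Write $X_0=Y$ and $d_0=\chi h$. Regressing $X_i$ on $T$ gives the slope $y_i=c_i\cdot\beta+d_i$. For $i\ne i'$ the residuals have covariance $c_i^\top\Sigma c_{i'}$, where $\Sigma$ is the diagonal matrix of latent noise variances.

Fix a set $J$ of $k$ positive indices, and let $C_J$ have rows $c_i$, $i\in J$. For any unit vector $\omega$, the variable $\omega\cdot x_i$ has density at most $\sqrt k$. So with probability $1-O(k^{-1/2})$, each row of $C_J$ is at distance at least $k^{-2}$ from the span of the others. The least singular value of $C_J$ is then at least $k^{-5/2}$.

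For $i\notin J$, the vector $\tilde c_i=C_J\Sigma c_i$ consists of residual covariances. Estimate these and the $y_i$ within $k^{-11}$. Search for $b$ with $\|b\|\le k^4$ such that the estimate of $|y_i-\tilde c_i\cdot b|$ is at most $k^{-5}$ for at least $N/(8k)$ positive indices $i\notin J$. Note that $\tilde c_i\cdot b=c_i\cdot\beta'$, where $\beta'=\Sigma C_J^\top b$. The choice with $\beta'=\beta$ has $\|b\|\le 2k^3$ and passes with probability $1-o(1)$.

Suppose instead that $\|\beta'-\beta\|_\infty\ge k^{-3}$. If $|y_i-c_i\cdot\beta'|\le2k^{-5}$, then $\frac25x_i\cdot(\beta-\beta')$ is within $2k^{-5}$ of an integer. Conditioning on all but one suitable coordinate of $x_i$ shows that this has probability $O(k^{-2})$.

Given $\beta$, the points $(c_i,y_i)$, $i\ge1$, are independent and identically distributed. Slabs in $\mathbb R^{k+1}$ have VC dimension $O(k)$. By Fact 3, with probability $1-o(1)$ every such $\beta'$ fits only $o(N/k)$ indices.

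So any $b$ that passes has $\|\beta'-\beta\|_\infty<k^{-3}$, and it gives every $d_i$ with $i\notin J$ within $O(k^{-2})$. Nonzero $d_i$ have magnitude at least $1/2$. Repeating with a set disjoint from $J$ recovers the graph.

**Part (iii).** Apply Lemma 3(b) with $t=k$, $\delta_j=5/2$, $h_*=h$ and constant $\Lambda$. Let $R$ also contain $\xi$, all $(\alpha_i,g_i)$ and the noise scales. Let row $F_i$ be the fractional part of $x_i$. By (1),
$$y_i=c_i\cdot\xi+\alpha_i\big(g_i+(F_i\cdot s\bmod1)\big).$$

For $s\neq0$ the value $F_i\cdot s\bmod1$ is uniform. So, except with probability $2N\gamma+2^{-k}$, the view supplies every
$$\tilde y_i=c_i\cdot\xi+\alpha_i(g_i+w_i)=y_i+\alpha_iu_i .$$
Given $c$ and the challenge $\zeta+\chi h$, put $c_0=c$ and
$$\tilde y_0=c_0\cdot\xi+(\zeta+\chi h)=y_0+u_0 .$$

Generate samples by $X_i=\tilde y_iT+c_i\cdot e_L+e_{X_i}$, where $e_L$ is the vector of latent noise terms. This requires only the view, $c$ and the challenge. By Lemma 4 these samples are within $o(1)$ of samples from the true model. A learner that decides whether $T\to Y$ is present guesses $\chi$, so its success probability is at most $1/2+o(1)$. □

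### F.6 Proof of Theorem 3

*Proof.* **Part (i).** The only pure child of $H$ is $T$, and the only pure child of $L_j$ is $P_{j,s_j}$. We check the conditions of Fact 2.

All children of $H$ and of $L_j$ are measured, so they belong to every bottleneck from these sets. A bottleneck from $\mathrm{Ch}(T)$ contains the $k$ impure indicators. For each $j$ it also contains $L_j$ or $P_{j,s_j}$. If it omits some $L_j$, it must contain $Y$ as well. So $\mathrm{Ch}(T)$, of size $2k$, is the unique smallest bottleneck.

For $v\ne H$, the set $\mathrm{Ch}(v)\cup\{v\}$ contains $T$ only if $v=T$, and then it omits $Y$. For $v\neq L_j$, it contains $P_{j,s_j}$ only if $v$ is that leaf, and then it omits $Y$ again.

**Part (ii).** Let $p_{jb}z_{jb}$ be the total effect of $T$ on $P_{jb}$. Then
$$z_{j,s_j}=\beta_j,\qquad z_{j,1-s_j}=\beta_j+d_j/p_{j,1-s_j}.$$
So $\delta_j=z_{j1}-z_{j0}$ satisfies $1/4\le|\delta_j|\le4$.

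Regression on $T$ gives $p_{jb}z_{jb}$, and $y_i=c_i\cdot\beta$ for $i\ge1$. Let $\tilde P_{jb}$ be the residual of $P_{jb}$, and write $Z_0=Y$. For $0\le i\le m$,
$$c_{ij}z_{jb}=p_{jb}z_{jb}\,\frac{\operatorname{Cov}(Z_i,\tilde P_{j,1-b})}{\operatorname{Cov}(\tilde P_{j0},\tilde P_{j1})}.$$
The denominator has magnitude at least $1/4$. All these numbers can thus be estimated to any inverse-polynomial accuracy.

For $s'\in\{0,1\}^k$ consider the $m$ discrepancies $y_i-\sum_jc_{ij}z_{j,s'_j}$. They vanish for $s'=s$. For $s'\ne s$, given $s$ and the $z_{jb}$, they are independent with densities at most $4/3$. The probability that some $s'\ne s$ makes all of them at most $k^{-600}$ in magnitude is at most
$$2^k(3k^{-600})^m=2^{-k/5+o(k)}.$$
Exhaustive search therefore finds $s$, and with it the graph and $\tau=\sum_jc_{0j}z_{j,s_j}$.

**Embedding the experiment of Lemma 3.** We first isolate bits about which the indicators reveal nothing. Let $\mathcal W$ be the set of $(p_0,p_1,z_0,z_1)$ with $|p_0|,|p_1|\in[1,2]$, both $z_b$ in the support of $\nu$, and $1/2\le|z_1-z_0|\le1$. Its volume is 6. Given $s_j=b$, the density of $(p_{j0},p_{j1},z_{j0},z_{j1})$ on $\mathcal W$ is $|p_{j,1-b}|/81$.

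If this quadruple lies in $\mathcal W$, mark $j$ with probability $1/|p_{j,1-s_j}|$. The density of a marked quadruple is then $1/81$ for both values of $s_j$. So each $j$ is marked independently with probability $2/27$. Given all quadruples and marks, the marked bits are independent and fair.

With probability $1-o(1)$ at least $t=\lfloor k/20\rfloor$ indices are marked. Condition on this event and let $J$ be the first $t$ of them.

For $1\le i\le m$ and $j\in J$, split
$$k^3c_{ij}\delta_j=\Gamma_{ij}+F_{ij}$$
into integer and fractional parts. Given $\delta_j$, the left side is uniform on two intervals of total length at least $3k^3/4$. Given also $\Gamma_{ij}$, the fractional part is uniform unless the unit cell contains one of the four endpoints. Replacing $F$ by an independent uniform matrix thus costs $O(mk/k^3)=o(1)$ in total variation.

The secret is $s_J$. Let $R$ contain the quadruples, the marks, $\Gamma$, $|h|$, the noise scales, and all $s_j$ and $c_{ij}$ with $j\notin J$. Let $\Lambda$ be the integer vector nearest to $(\Gamma+F)s_J-w$. For large $k$ it has at most $k^{5m}\le2^{k/100}$ values, and
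$$\Lambda+w=(\Gamma+F)s_J+u .$$
The view determines all $c_{ij}$ with $i\ge1$. It also determines
$$\sum_{j\notin J}c_{ij}\beta_j+\sum_{j\in J}c_{ij}z_{j0}+k^{-3}(\Lambda_i+w_i)=y_i+k^{-3}u_i .$$

In terms of the noise, the measured variables are
$$T=e_T+e_H,\qquad P_{jb}=p_{jb}z_{jb}T+p_{jb}e_{L_j}+e,\qquad Z_i=y_iT+c_i\cdot e_L+e,$$
$$Y=\tau e_T+(\tau+h)e_H+c_0\cdot e_L+e. \tag{2}$$
So the view suffices to generate every variable except $Y$, up to the error allowed by Lemma 4.

**Part (iii).** Add $c_0$ and $h$ to $R$. Append to $\Lambda$ the value of $\tau$ rounded to a multiple of $\gamma$. Then $\Lambda$ has at most $2^{k/100}k^{O(1)}\le2^{t/4}$ values, and the view also generates $Y$ up to the error of Lemma 4.

The edge $T\to P_{j0}$ is present exactly when $s_j=1$. By Lemma 3(a), with probability $1-o(1)$ the learner is wrong about more than $t/20$ of these edges. For large $k$, $t/20\ge k/500$.

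**Part (iv).** Return to the original view and apply Lemma 3(b) with $h_*=-|h|$ and $c=(c_{0j})_{j\in J}$. Let $\zeta'$ be the challenge, equal to $\zeta$ or $\zeta-|h|$ with equal probability. Put
$$\theta=\zeta'+\sum_{j\notin J}c_{0j}\beta_j+\sum_{j\in J}c_{0j}z_{j0}.$$
Take two noise terms $e',e''$ with independent scales, and generate
$$T=e'+e'',\qquad Y=\theta e'+(\theta+|h|)e''+c_0\cdot e_L+e .$$

- If $\zeta'=\zeta$, then $\theta=\tau+u_0$. This is (2) with $h>0$ and $(e',e'')=(e_T,e_H)$.
- If $\zeta'=\zeta-|h|$, then $\theta+|h|=\tau+u_0$. This is (2) with $h<0$ and $(e',e'')=(e_H,e_T)$.

In both cases $Y$ has an additional term $u_0T$, which Lemma 4 covers. Hence no efficient learner guesses the sign of $h$ with probability above $1/2+o(1)$.

The regression bias is $h\operatorname{Var}(H)/\operatorname{Var}(T)$, which has the sign of $h$. Moreover, $|h|\ge1/2$ and $\gamma<1/20$. Whenever $|\hat\tau-\tau|\le1/5$, comparing $\hat\tau$ with $\theta+|h|/2$ therefore tells the two cases apart. Both claims follow. □

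### F.7 Proof of Remark 1

*Proof.* Each reduction writes the measured variables as explicit linear combinations of standardized noise terms. Up to column order, the matrix it uses differs by $O(\gamma)$ per entry from the true mixing matrix with columns scaled by the $\sigma_v$. The reduction can hand this matrix to the learner with its columns shuffled. The parameter $\gamma$ may be taken to be any smaller inverse polynomial. □

### F.8 Proof of Corollary 1

*Proof.* The first claim is Theorem 1.

For the second, delete $H$ from the model of Section D.2. The graph then has depth two and satisfies Condition P(1) with $|U|$ in place of $|U|+1$. All its coefficients are independent draws from $\nu$. The proof of Theorem 3(iii) does not depend on the presence of $H$, so no efficient learner recovers these graphs.

For the third, take $N=\lceil k^{1/\epsilon}\rceil$ in Theorem 2. Then $k\le n^\epsilon$, and $N/(8k)\ge n^{1-\epsilon}/9$ for large $k$. A learner that succeeds under every 2-generic law would succeed on their mixture with probability $2/3-o(1)$. This contradicts Theorem 2(iii). □

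## G Notations and terms

| Notation | Description | Introduced |
|---|---|---|
| $B,\ M,\ A$ | Direct effects, total effects, mixing matrix | B.1 |
| $\operatorname{supp}(v)$ | Measured variables reached from $v$ | B.1 |
| $\nu,\ \mu$ | Coefficient law and noise law | B.1 |
| $s$ | Secret bits of a hard model | D |
| Moderate | Of magnitude between $n^{-O(1)}$ and $n^{O(1)}$ | F |
| View | Data from which a reduction generates samples | F.4 |
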